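# How Far Randomization Can Replace Agreement Labels in Worst-Group Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a finite audit pool is labeled wherever $M$ fixed binary classifiers disagree. Let $\rho_D$ be the smallest worst-group regret that a single candidate can guarantee over the remaining labels. With $G$ disjoint groups and $\rho_D>\tau$, every randomized selector is known to miss tolerance $\tau$ with worst-case probability at least $1/\min\{M,G\}$. We determine how far this bound can be improved. It is attained at $\rho_D=2\tau$. For disjoint groups of equal size it jumps to $1/2$ as soon as $\rho_D>2\tau$, and randomization at most halves the regret. Unequal sizes add only a rounding term.

Overlap changes the answer. If a point may lie in $t\ge2$ groups and $\rho_D\ge2\tau+\varepsilon$, with $\tau$ and $\varepsilon$ below an absolute constant, the smallest error probability over all pools is
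$$\Theta\!\left(\max\left\{\frac1M,\ \frac1G,\ \frac{\varepsilon^2}{t^2\log(1/\varepsilon)}\right\}\right).$$
For small $\rho_D$ and enough candidates and groups, expected regret can fall to order $\rho_D^3/(t^2\log(1/\rho_D))$, and no further. The factor two returns, up to rounding, when agreement points fill half of every intersection cell. No smaller fraction suffices. Finally, the optimal randomized regret is NP-hard to approximate within $\min\{M,G\}^{1-\zeta}$ for any $\zeta>0$, even for $t=2$.

## 1 Introduction

Trained classifiers are often compared by their largest error over a family of groups (Sagawa et al., 2020). For average error, it suffices to label the points on which the candidates disagree (Sawade et al., 2012). Anonymous (2026) showed that this fails for worst-group error, because errors shared by all candidates decide which group is worst. That paper computes the minimax regret $\rho_D$ left after all disagreement labels are known. It proves that when $\rho_D>\tau$, any selector that avoids agreement labels has error probability at least $1/\min\{M,G\}$ on some labeling.

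This obstruction weakens as the audit grows. At failure level $0.05$, it excludes nothing once there are twenty candidates and twenty groups. Every candidate might fail on some labeling while a random candidate almost never fails. The bound also assumes disjoint groups, whereas an audit by $t$ attributes places each point in $t$ groups.

We ask how much a random choice can gain over the best deterministic one. Table 1 gives the answer. The known bound is exact at $\rho_D=2\tau$. Beyond that threshold, the obstruction has a floor that depends on neither $M$ nor $G$. The floor is $1/2$ for disjoint groups of equal size (Theorem 1). For overlapping groups we determine it up to an absolute constant, including its logarithmic factor (Theorem 2).

Table 1: Smallest worst-case error probability of an agreement-free selector, over pools with at most $M\ge2$ candidates and $G\ge2$ groups, for small rational $\tau>0$ and small $\varepsilon>0$.

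| Groups | Deterministic regret | Error probability |
|---|---|---|
| Disjoint or overlapping | $\rho_D=2\tau$ | $1/\min\{M,G\}$ |
| Disjoint, equal size | $\rho_D>2\tau$ | $1/2$ |
| At most $t$ per point, $t\ge2$ | $\rho_D\ge2\tau+\varepsilon$ | $\Theta\big(1/\min\{M,\,G,\,t^2\varepsilon^{-2}\log(1/\varepsilon)\}\big)$ |

The last two rows differ in whether bad labelings can be combined. With disjoint groups, one labeling exposes every candidate's disadvantage against a given competitor. With overlap, the labelings that expose different candidates can exclude one another. We bound how many can do so and construct pools that meet the bound. The same construction encodes arbitrary graphs, which makes the best selector hard to compute (Theorem 3).

## 2 Related Work

**Selection from partial labels.** The closest result is Proposition 1 of Anonymous (2026). We take from it the completion model, the pairwise regret bound for disjoint groups, and the averaging argument behind $1/\min\{M,G\}$. Kuboyama (2026) certifies a choice over all unread labels for a risk that is linear in those labels. Archer and Kelbel (2026) study certification costs under grouped evaluation, including randomized outputs. Zhang and Zhou (2025) bound the label complexity of active multi-distribution learning. In that literature, a randomized predictor is scored by averaging over the randomization before maximizing over groups (Haghtalab et al., 2022). Here one candidate is drawn and deployed, so the maximum comes first.

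**Minmax regret and rounding.** Averbakh (2000) solves deterministic minmax regret problems with bottleneck objectives and interval data. For additive objectives, Mastin et al. (2015) show that randomization saves at most a factor two under interval uncertainty. Theorem 1 gives a counterpart for a maximum of group risks and also controls the error probability. Overlapping groups do not produce interval uncertainty, and Theorem 2 shows that the factor two then fails polynomially. Its lower bound uses sampling followed by alteration, a technique from sparse packing and contention resolution (Bansal et al., 2012; Chekuri et al., 2014). In our problem the capacities are not given in advance, and choosing them produces the logarithm.

## 3 Setting: A Random Choice after a Disagreement Census

A finite pool carries $G$ nonempty groups $S_1,\dots,S_G$ of sizes $N_g$, the smallest being $N_{\min}$. The pool has *overlap at most $t$* if each point lies in at most $t$ groups. A *cell* is a maximal set of points with identical group memberships.

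There are $M\ge2$ fixed binary classifiers. Let $\mathcal A$ be the set of points on which they all agree. All other labels are known, and $d_{mg}$ is the number of errors of candidate $m$ on $S_g\setminus\mathcal A$, divided by $N_g$. A *completion* is a set $X\subseteq\mathcal A$, listing the agreement points whose common prediction is wrong. Define
$$c_g(X)=\frac{|X\cap S_g|}{N_g},\qquad W_m(X)=\max_g\{d_{mg}+c_g(X)\},\qquad \mathrm{Reg}_m(X)=W_m(X)-\min_jW_j(X). \tag{1}$$

An agreement-free selector learns nothing about $X$ and must return a candidate. It is therefore a distribution $\pi$ on the candidates. We compare three quantities:
$$\begin{aligned}
\rho_D&=\min_m\max_X\mathrm{Reg}_m(X),\\
\rho_R&=\min_\pi\max_X\sum_m\pi_m\mathrm{Reg}_m(X),\\
\delta_R(\tau)&=\min_\pi\max_X\pi\{m:\mathrm{Reg}_m(X)>\tau\}.
\end{aligned}\tag{2}$$
Thus $\rho_R\le\rho_D$. Agreement labels can be omitted at tolerance $\tau\ge0$ and failure level $\delta$ exactly when $\delta_R(\tau)\le\delta$. Logarithms are natural.

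## 4 Witness Completions and a Common Competitor

### 4.1 Two facts that need no disjointness

The known obstruction survives arbitrary overlap, although its witnesses may now depend on the candidates.

**Proposition 1 (Witness completions).** *On every pool, $\rho_R\ge\rho_D/\min\{M,G\}$. If $\rho_D>\tau$, then $\delta_R(\tau)\ge1/\min\{M,G\}$. If all groups have equal size, each candidate attains its largest regret on one of the $G$ completions $\mathcal A\cap S_g$.*

Appendix A contains the proof. To go further, consider the pairwise regrets
$$C_{mj}=\max_X\{W_m(X)-W_j(X)\}.$$
They satisfy
$$\rho_D=\min_m\max_jC_{mj},\qquad C_{mj}\le C_{ml}+C_{lj}. \tag{3}$$
The triangle inequality lets a single competitor serve against half of any selector's mass.

**Lemma 1 (Common competitor).** *For every pool and every $\pi$, there are candidates $j$ and $j'$ with*
$$\pi\{m:C_{mj}\ge\rho_D/2\}\ge\tfrac12,\qquad \sum_m\pi_mC_{mj'}\ge\rho_D/2.$$

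*Proof.* Call an entry of $C$ large if it is at least $\rho_D/2$. Suppose the large entries of every column have $\pi$-mass below $1/2$. Averaging under $\pi\times\pi$ gives a row $m_0$ whose large entries also have mass below $1/2$. For each $j$, there is then an $l$ for which neither $C_{m_0l}$ nor $C_{lj}$ is large. Hence $C_{m_0j}<\rho_D$ for all $j$, contradicting (3).

Next let $v=\max_j\sum_m\pi_mC_{mj}$. The same averaging gives a row $m_0$ with $\sum_l\pi_lC_{m_0l}\le v$. Then $C_{m_0j}\le\sum_l\pi_l(C_{m_0l}+C_{lj})\le2v$ for all $j$, so $\rho_D\le2v$. □

### 4.2 When does randomization save at most a factor of two?

Different entries in a column of $C$ may require different completions. In the following cases, one completion nearly attains the whole column.

**Theorem 1 (Leveling completions).** *Suppose one of the following holds:*

1. *the groups are disjoint and of equal size, and $\iota=0$;*
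2. *the groups are disjoint, and $\iota=1/N_{\min}$;*
3. *the overlap is at most $t$, agreement points form at least half of every cell, and $\iota=2t/N_{\min}$.*

*Then there are completions $X^1,\dots,X^M$ with*
$$W_m(X^j)-W_j(X^j)\ge C_{mj}-\iota\qquad\text{for all }m,j. \tag{4}$$
*Consequently $\rho_R\ge\rho_D/2-\iota$, and $\delta_R(\tau)\ge1/2$ whenever $\rho_D>2\tau+2\iota$. In the first case, $\rho_R$ and $\delta_R(\tau)$ are the values of the $M\times M$ matrix games with payoffs $C_{mj}$ and $\mathbf 1\{C_{mj}>\tau\}$.*

**Why one completion suffices.** Add shared errors until candidate $j$'s group risks are as level as possible. If every group is worst for $j$, another candidate's disadvantage in any group becomes a disadvantage in worst-group risk. For disjoint groups, Appendix A shows that this completion attains, up to rounding, the formula of Anonymous (2026),
$$C_{mj}=\max_g\min\Big\{d_{mg}-d_{jg},\ d_{mg}+a_g-\max_hd_{jh}\Big\},\qquad a_g=c_g(\mathcal A), \tag{5}$$
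for every $m$ at once.

**A cyclic pool at the threshold.** Fix $K\ge2$ and a rational $\tau\in(0,1/4]$. Take $K$ candidates and $K$ disjoint equal groups, indexed modulo $K$. Each group has disagreement fraction $2\tau$. On the disagreement points of group $g$, candidate $g$ is always wrong, candidate $g-1$ is always right, and every other candidate is wrong on half.

By (5), $C_{mj}=2\tau$ if $m=j+1$, and $C_{mj}\le\tau$ otherwise. Theorem 1 gives
$$\rho_D=2\tau,\qquad\delta_R(\tau)=1/K.$$
So the known bound is attained, and the threshold $2\tau$ cannot be lowered. For $K=2$, this pool has $\rho_R=\rho_D/2$ and $\delta_R(\tau')=1/2$ for every $0\le\tau'<\rho_D$. Both constants $1/2$ in Theorem 1 are therefore sharp.

## 5 How Much Can Overlap Help a Randomized Selector?

Let $\mathcal P(M,G,t)$ contain the pools with at most $M$ candidates, at most $G$ groups, and overlap at most $t$. Put
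$$\kappa=\min\Big\{M,\ G,\ \frac{t^2}{\varepsilon^2}\log\frac1\varepsilon\Big\}.$$

**Theorem 2 (Sharp obstruction under overlap).**

*(a) There is an absolute constant $c>0$ such that the following holds for every pool in $\mathcal P(M,G,t)$, every $\tau\ge0$, and every $0<\varepsilon\le1/2$. If $\rho_D\ge2\tau+\varepsilon$, then*
$$\delta_R(\tau)\ \ge\ \max\left\{\frac1M,\ \frac1G,\ \frac{\varepsilon^2}{400\,t^2\log(28/\varepsilon)}\right\}\ \ge\ \frac c\kappa. \tag{6}$$
*If $\rho_D\ge\varepsilon$, then $\rho_R\ge c\varepsilon/\kappa$.*

*(b) For every $\alpha<1/2$ there are constants $\varepsilon_\alpha,C_\alpha>0$ with the following property. For all $M,G,t\ge2$, $0\le\tau\le\varepsilon_\alpha$, and $0<\varepsilon\le\varepsilon_\alpha$, some pool in $\mathcal P(M,G,t)$ satisfies*
$$\rho_D\ge2\tau+\varepsilon,\qquad\delta_R(\tau)\le C_\alpha/\kappa. \tag{7}$$
*Its groups have a common size, which can be taken arbitrarily large, and agreement points form at least a fraction $\alpha$ of every cell. For $\tau=0$, it also satisfies $\rho_D\le3\varepsilon$ and $\rho_R\le C_\alpha\varepsilon/\kappa$.*

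Fixing $\alpha=1/4$ gives matching bounds with absolute constants. With $M$ and $G$ unrestricted, the smallest randomized regret among pools with $\rho_D\ge\rho$ is therefore
$$\Theta\!\left(\frac{\rho^3}{t^2\log(1/\rho)}\right)$$
for small $\rho$ and $t\ge2$. Since the groups in (b) can be arbitrarily large, this gain is not a rounding effect. It also follows that the fraction one half in Theorem 1 cannot be reduced.

**Why the obstruction persists.** Fix the competitor from Lemma 1. Each group has its own worst completion against that competitor. Sort these completions into classes, where class $i$ raises the competitor's worst-group risk by about $i\varepsilon$. At that risk level, every group has room for shared errors on a fraction of order $i\varepsilon$ of its points.

Now merge a random fraction $p$ of class $i$. This adds expected error at most $tp$ to any group. Removing the excess deletes a given point with probability $O(t^2p/(i\varepsilon))$. We can afford a loss of order $\varepsilon$, so we take $p$ of order $i\varepsilon^2/t^2$. Drawing the class with probability proportional to $1/i$ treats all groups equally and costs a harmonic sum (Appendix B).

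**Why the rate is attained.** Give each candidate in the selector's support a *target* group on which it is worse than the others. Additional *guard* groups set a common baseline. A level-$i$ target exposes its candidate only if nearly all its agreement points are wrong while the fullest guard carries about $i$ units of shared error.

Targets of different levels then exclude one another. We arrange that any two targets of the same level overfill some guard. Level $i$ accommodates on the order of $t^2/(i\varepsilon^2)$ targets, so the harmonic sum appears again. Under every completion, at most one supported candidate fails (Appendix C).

## 6 Computing the Best Selector

For groups of equal size, Proposition 1 computes $\rho_D$ from $G$ explicit completions, whatever the overlap. This approximates $\rho_R$ within a factor $\min\{M,G\}$. If the groups are also disjoint, Theorem 1 gives an optimal selector by linear programming. With overlap two, the crude approximation is essentially the best available.

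**Theorem 3 (Hardness of randomized selection).** *For every $\zeta>0$, it is NP-hard to approximate either $\rho_R$ or $\delta_R(0)$ within a factor $\min\{M,G\}^{1-\zeta}$. This holds even for groups of equal size and overlap two.*

The reduction uses the targets and guards of Theorem 2. It turns a graph into a pool on which $\rho_D/\rho_R$ equals the graph's fractional chromatic number (Appendix D).

## 7 Discussion

For large disjoint groups, the deterministic completion criterion nearly settles the randomized question. If some agreement-free selector meets tolerance $\tau$ with probability above one half, a single candidate meets tolerance $2\tau+2/N_{\min}$ under every completion. An analogous statement holds under overlap when the candidates agree on at least half of each cell. Once disagreement may dominate a cell, even slightly, a random choice can be polynomially better than every fixed choice.

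**Limitations.** The results concern fixed binary candidates, observed groups, and selectors that request no agreement labels. The overlapping pools are extremal constructions, and we do not claim that comparable gains are common in practice. The constants in Theorem 2 are not optimized. We do not study how the error probability falls as a few agreement labels are purchased.

## A Witness and Leveling Completions

*Proof of Proposition 1.* Write $W^*(X)=\min_jW_j(X)$, and let $X^{[g]}$ maximize $c_g(X)-W^*(X)$. Exchanging two maxima gives
$$\max_X\mathrm{Reg}_m(X)=\max_g\big\{d_{mg}+c_g(X^{[g]})-W^*(X^{[g]})\big\}\le\max_g\mathrm{Reg}_m(X^{[g]}).$$
So these $G$ completions include a worst completion for every candidate. Keeping one per candidate leaves at most $\min\{M,G\}$. On a uniformly chosen member of this list, each candidate has regret at least $\rho_D$ with probability at least $1/\min\{M,G\}$. Regrets are nonnegative, so averaging over $\pi$ proves both bounds.

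For equal group sizes, $X=\mathcal A\cap S_g$ maximizes $c_g(X)-c_h(X)$ for every $h$ simultaneously. It therefore maximizes
$$c_g-W^*=\max_j\min_h(c_g-c_h-d_{jh}).\qquad\square$$

*Proof of Theorem 1.* Fix $j$. Since $W_j\ge d_{jg}+c_g$ for every $g$, every completion satisfies
$$d_{mg}+c_g-W_j\le d_{mg}-d_{jg}. \tag{8}$$

*Disjoint groups.* Put $\lambda=\max_hd_{jh}$. The left side of (8) is also at most $d_{mg}+a_g-\lambda$. Hence $C_{mj}$ is at most the right side of (5). Choose $X^j$ separately in each group so that
$$c_g(X^j)=\min\big\{a_g,\ \lfloor(\lambda-d_{jg})N_g\rfloor/N_g\big\}.$$
Then $W_j(X^j)=\lambda$. Moreover, $W_m(X^j)-\lambda$ is at least the right side of (5) minus $1/N_{\min}$. For equal sizes, $(\lambda-d_{jg})N_g$ is an integer and nothing is lost. This proves (4) in the first two cases.

*Cells with at least half agreement.* In a cell of size $s$, candidate $j$ makes $e\le s/2$ disagreement errors. Spread weight $s/2-e$ evenly over the cell's agreement points. Each weight lies in $[0,1]$. Counting these weights as errors gives $j$ risk exactly $1/2$ in every cell, and hence in every group.

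The theorem of Beck and Fiala (1981) states that if each element lies in at most $t$ sets, weights in $[0,1]$ can be rounded to $\{0,1\}$ while changing every set's total by at most $t$. It supplies a completion $X^j$ with
$$|d_{jg}+c_g(X^j)-1/2|\le t/N_{\min}\qquad\text{for all }g.$$
Therefore, using (8) for the last step,
$$W_m(X^j)-W_j(X^j)\ge\max_g(d_{mg}-d_{jg})-2t/N_{\min}\ge C_{mj}-2t/N_{\min}.$$

*Consequences.* By (4), $\mathrm{Reg}_m(X^j)\ge C_{mj}-\iota$ for all $m$. Lemma 1 now gives both lower bounds. Conversely, if $j$ is optimal under a completion $X$, then $\mathrm{Reg}_m(X)\le C_{mj}$ for all $m$. When $\iota=0$, these two inequalities identify the values of the games. □

## B The Lower Bound under Overlap

**Lemma 2 (Merging completions).** *Suppose the overlap is at most $t$. For every candidate $j$ and every $0<\eta\le1$, there is a random completion $X$ such that, for every $m$,*
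$$\mathbb P\{W_m(X)-W_j(X)\ge C_{mj}-2\eta\}\ \ge\ \frac{\eta^2}{8t^2\log(2e/\eta)}.$$

*Proof.* For each group $g$, let $X_g$ maximize $c_g(X)-W_j(X)$, and call the maximum $\phi_g$. Intersecting with $S_g$ preserves $c_g$ and cannot increase $W_j$, so we may assume $X_g\subseteq S_g$. We have
$$C_{mj}=\max_g(d_{mg}+\phi_g).$$
It thus suffices to obtain $c_g(X)-W_j(X)\ge\phi_g-2\eta$ with the stated probability for each fixed $g$.

*Classes.* Put $\lambda=W_j(\varnothing)=\max_hd_{jh}$ and $J=\lfloor1/\eta\rfloor+1$. Assign $g$ to the class $i\in\{1,\dots,J\}$ for which
$$\lambda+(i-1)\eta\le W_j(X_g)<\lambda+i\eta. \tag{9}$$
Let $\Lambda=\sum_{i\le J}1/i$, so that $\Lambda\le\log(2e/\eta)$.

*The random completion.*

1. Draw a class $i$ with probability $1/(i\Lambda)$. Give every group $h$ the capacity $\beta_h=\lfloor(\lambda+i\eta-d_{jh})N_h\rfloor$.
2. Activate each group of class $i$ independently with probability $p_i=i\eta^2/(4t^2)\le1/2$. Let $U$ be the union of the sets $X_g$ over active groups.
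3. Each group $h$ with $|U\cap S_h|>\beta_h$ marks a uniformly random subset of $U\cap S_h$ of size $|U\cap S_h|-\beta_h$.
4. Let $X$ consist of the unmarked points of $U$.

Every capacity is respected, so
$$W_j(X)\le\lambda+i\eta. \tag{10}$$

*Loss from marking.* Fix $g$. Condition on the event that its class $i$ is drawn and $g$ is active. This event has probability $p_i/(i\Lambda)=\eta^2/(4t^2\Lambda)$.

Take $x\in X_g$ and a group $h$ containing $x$. By (9),
$$1\le|X_g\cap S_h|\le\beta_h.$$
Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, and $\lambda\ge d_{jh}$, it follows that $\beta_h\ge i\eta N_h/2$. Given $U$, group $h$ marks $x$ with probability
$$\frac{(|U\cap S_h|-\beta_h)_+}{|U\cap S_h|}\le\frac{|(U\setminus X_g)\cap S_h|}{\beta_h}.$$
A point outside $X_g$ belongs to at most $t$ of the other sets $X_{g'}$, so it enters $U$ with probability at most $tp_i$. Hence $h$ marks $x$ with probability at most
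$$\frac{tp_iN_h}{i\eta N_h/2}=\frac{\eta}{2t}.$$

At most $t$ groups contain $x$, so $\mathbb E|X_g\setminus X|\le\eta N_g/2$. By Markov's inequality, $c_g(X)\ge c_g(X_g)-\eta$ with conditional probability at least $1/2$. By (9) and (10), $W_j(X)\le W_j(X_g)+\eta$. Together these give $c_g(X)-W_j(X)\ge\phi_g-2\eta$, with unconditional probability at least $\eta^2/(8t^2\Lambda)$. □

*Proof of Theorem 2(a).* Proposition 1 supplies the terms $1/M$ and $1/G$.

Fix $\pi$. Lemma 1 gives a competitor $j$ such that candidates of total mass at least $1/2$ satisfy $C_{mj}\ge\tau+\varepsilon/2$. Apply Lemma 2 with $\eta=\varepsilon/5$. Each of these candidates has regret at least $\tau+\varepsilon/10$ with probability at least
$$\frac{\varepsilon^2}{200\,t^2\log(28/\varepsilon)}.$$
Average over $\pi$ and fix a completion that attains at least the average. This proves (6).

If $\rho_D\ge\varepsilon$, apply (6) with tolerance $\varepsilon/4$ and margin $\varepsilon/2$. Then use $\rho_R\ge(\varepsilon/4)\,\delta_R(\varepsilon/4)$ and decrease $c$. □

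## C Pools That Attain the Bound

### C.1 From targets and guards to classifiers

A *core system* is a finite set with two families of subsets, the *targets* $A_1,\dots,A_Q$ and the *guards*. The *load* of a set is the size of its largest intersection with a guard. The *level* $i_m$ is the load of $A_m$. We require that $i_m\ge1$ and that $A_m$ contain two disjoint subsets of size $i_m$, each lying inside a guard.

Two targets *conflict* if their levels differ, or if the load of their union exceeds their common level.

**Lemma 3 (Embedding).** *Let $\alpha\in[1/4,1/2)$ be rational, and put $\gamma=(1/2-\alpha)/12$. Let $n\ge1/\gamma$ be an integer and let $T\in[0,\gamma n]$ be rational. Take a core system with $Q\ge1/\gamma$ targets, in which every target and guard has size at most $4\gamma n$ and every element lies in at most $t$ of them.*

*Then there is a pool with one group for each target and guard, and with candidates $f_1,\dots,f_Q,f'_1,\dots,f'_Q$, such that:*

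1. *the overlap is at most $t$, the groups have a common size that can be arbitrarily large, and every cell has agreement fraction at least $\alpha$;*
2. *$\rho_D=(2T+1/3)/n$, and no regret exceeds this value;*
3. *under every completion, the indices $m$ for which $f_m$ has regret above $T/n$ contain no conflicting pair.*

*Proof.* Measure all sizes in *units* of $u$ points, where $u$ is any positive integer that clears the denominators of $\alpha n$, $n/2$, $T$, and $1/3$. A completion may contain a fraction of a unit.

*Points.* Each core element becomes one unit of agreement points and one *twin* unit of disagreement points, both with the element's memberships. Each group also receives $\alpha n$ private agreement units, and enough private disagreement units to bring its size to $n$. Private points lie in no other group. Every cell is a union of twin pairs and private parts, which proves item 1.

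Let $P_m$ be the private agreement part of target $m$, and put $\widehat A_m=A_m\cup P_m$.

*Errors.* Put $b=T+1/3$. Prescribe each candidate's total disagreement error to be $n/2+o$ units on a guard and $n/2-|\widehat A_l|+i_l+o$ units on target $l$. The offset $o$ is as follows.

| Candidate | Guards | Target $m$ | Other targets |
|---|---|---|---|
| $f_m$ | $0$ | $b$ | $0$ |
| $f'_m$ | $-T$ | $-T$ | $b$ |

We check that these totals are realizable. On twins, let only $f_1$ err. This contributes between $0$ and $4\gamma n$ units to each total. A group's private disagreement part has size
$$n'\ge n-\alpha n-8\gamma n=n/2+4\gamma n.$$
The error required on that part is at most $n/2$, because $b\le\alpha n$ and $i_l\le|A_l|$. It is at least
$$n/2-\alpha n-4\gamma n-T-4\gamma n\ge3\gamma n.$$
So each candidate must be wrong on at least $\gamma n$ units of that part and right on at least $\gamma n$ units. Since $2Q\gamma n\ge n'$, the required errors sum to a value in $[n',(2Q-1)n']$.

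Arrange the part on a circle, and assign the candidates consecutive arcs of the required lengths as their error sets. Every point is covered by at least one arc and at most $2Q-1$ arcs, so it is a disagreement point. Give all disagreement points label $0$, and let a candidate predict $1$ exactly on its error set.

*Risks.* For a completion $X$, let $\ell$ be the largest number of its units in a guard group. Define
$$s_m=\ell+|\widehat A_m\setminus X|-i_m,\qquad\sigma_m=\min_{l\ne m}s_l,\qquad B=n/2+\ell.$$
Each of the two disjoint subsets of $A_m$ contains at most $\ell$ units of $X$. Hence $|A_m\setminus X|\ge2(i_m-\ell)_+$, and
$$s_m\ge|\ell-i_m|+|P_m\setminus X|\ge0. \tag{11}$$
A candidate with offset $o$ on target $l$ makes $B+o-s_l$ units of error there. Therefore
$$nW_{f_m}=B+\max\{0,\ b-s_m\},\qquad nW_{f'_m}=B+\max\{-T,\ b-\sigma_m\}. \tag{12}$$

*Item 2.* All values in (12) lie in $[B-T,B+b]$, so no regret exceeds $(b+T)/n$. Under $X=\widehat A_m$ we have $s_m=0$, while (11) gives $s_l\ge\alpha n\ge b+T$ for $l\ne m$. Thus $f'_m$ attains $B-T$, whereas $f_m$ and all $f'_l$ with $l\ne m$ attain $B+b$. Every candidate therefore has regret $(b+T)/n$ under some completion.

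*Item 3.* Let $m$ and $l$ conflict, with $s_m\ge s_l$. We first show that $s_m\ge1/3$. If their levels differ, (11) gives $s_m+s_l\ge1$. If both have level $i$, some guard contains at least $i+1$ units of $A_m\cup A_l$, so
$$\ell\ge i+1-|A_m\setminus X|-|A_l\setminus X|.$$
Using (11) once more,
$$s_m+s_l\ge2(\ell-i)+|A_m\setminus X|+|A_l\setminus X|\ge1+(\ell-i)\ge1-s_m.$$
In both cases $s_m\ge1/3$.

By (12), $nW_{f_m}\le B+T\le nW_{f_v}+T$ for every $v$. Also $\sigma_v\le s_m$ for every $v$, where the case $v=m$ uses $s_l\le s_m$. Hence
$$nW_{f'_v}\ge B+\max\{-T,\ b-s_m\}\ge nW_{f_m}-T.$$
So $f_m$ has regret at most $T/n$. □

### C.2 Many pairwise conflicting targets

**Lemma 4 (Harmonic core system).** *For integers $k\ge2$ and $r\ge1$, there is a core system with*
$$Q(k,r)=r^2k\sum_{i=1}^{\lfloor k/2\rfloor}\lfloor k/i\rfloor=\Theta(r^2k^2\log k)$$
*pairwise conflicting targets and at most that many guards. Every target and guard has size below $4k$, and every element lies in $2r$ of them.*

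*Proof.* We use a separate ground set for each level $i=1,\dots,\lfloor k/2\rfloor$. Fix $i$ and put $a=\lfloor k/i\rfloor\ge2$. For $z,y\in\mathbb Z_{ak}$ and $w\in\{1,\dots,r\}$, create disjoint blocks with
$$|V^w_{z,y}|=\begin{cases}i,&y-z\in\{0,1,\dots,a-1\},\\1,&y-z\in\{a,2a,\dots,(k-1)a\},\\0,&\text{otherwise.}\end{cases}$$
The targets and guards are
$$A_{z,v,w}=V^v_{z,z}\cup\bigcup_{y\ne z}V^w_{z,y}\quad(1\le v,w\le r),$$
$$H_{y,v,w}=\bigcup_z\big(V^v_{z,y}\cup V^w_{z,y}\big)\quad(1\le v\le w\le r).$$
There are $r^2ak$ targets and at most that many guards. Each element lies in $r$ targets and $r$ guards. A target has $ai+k-1<2k$ elements, and a guard has at most twice as many.

A target meets a guard in at most one block. Its blocks at $y=z$ and $y=z+1$ are disjoint and have size $i$. So its level is $i$, and it has the two required subsets.

Targets of different levels conflict by definition. Consider distinct targets $A_{z,v,w}$ and $A_{z',v',w'}$ of level $i$. Any two blocks with the same index $y$ lie in a common guard.

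- If $z=z'$, the targets use different blocks of size $i$ at $y=z$ or at $y=z+1$. Their union has load at least $2i$.
- If $z\ne z'$, choose $y\in\{z,\dots,z+a-1\}$ with $y\equiv z'\pmod a$. At this $y$, the first target has a block of size $i$ and the second has a different nonempty block. Their union has load at least $i+1$.

In both cases they conflict. □

### C.3 Choosing the parameters

*Proof of Theorem 2(b).* By increasing $\alpha$, assume it is rational and at least $1/4$. Take $\gamma$ from Lemma 3, and set
$$\varepsilon_\alpha=\gamma/16,\qquad n=\lfloor1/(4\varepsilon)\rfloor.$$
Then $n\ge1/(8\varepsilon)$ and $\gamma n\ge2$. Choose a rational $T\ge0$ with $\tau n-1/24\le T\le\tau n$. We have $T\le\gamma n$ and
$$\frac{2T+1/3}{n}\ge2\tau+\frac1{4n}\ge2\tau+\varepsilon. \tag{13}$$

Consider $2\le k\le\lfloor\gamma n\rfloor$ and $1\le r\le\lfloor t/2\rfloor$. The smallest choice gives $Q(2,1)=4$. The largest gives a value of order $t^2\varepsilon^{-2}\log(1/\varepsilon)$, with constants depending only on $\alpha$. Increasing $k$ or $r$ by one changes $Q(k,r)$ by at most an absolute factor. Hence, unless $\kappa$ is bounded in terms of $\alpha$, some admissible pair satisfies
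$$\max\{1/\gamma,\ c_\alpha\kappa\}\le Q(k,r)\le\tfrac12\min\{M,G\},$$
where $c_\alpha>0$ depends only on $\alpha$.

Apply Lemma 3 to this system, and write $Q=Q(k,r)$. The pool has $2Q$ candidates, at most $2Q$ groups, and overlap at most $2r\le t$. By (13), $\rho_D\ge2\tau+\varepsilon$. All targets conflict, so under any completion at most one of $f_1,\dots,f_Q$ has regret above $T/n\le\tau$. The uniform selector on these candidates gives $\delta_R(\tau)\le1/Q$. For $\tau=0$ we have $T=0$, so
$$\rho_D=1/(3n)\le3\varepsilon,\qquad\rho_R\le\rho_D/Q.$$

If $\kappa$ is bounded in terms of $\alpha$, use the cyclic pool of Section 4.2 with $K=2$ and a rational parameter in $[\tau+\varepsilon/2,\ \tau+\varepsilon]$. It has agreement fraction at least $1/2$ and satisfies $2\tau+\varepsilon\le\rho_D\le2\tau+2\varepsilon$. The trivial bounds $\delta_R\le1$ and $\rho_R\le\rho_D$ suffice after enlarging $C_\alpha$. □

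## D Reduction from Graph Coloring

By linear programming duality, the fractional chromatic number of a graph on $Q$ vertices satisfies
$$\frac1{\chi_f}=\min_\pi\max_{I\text{ independent}}\pi(I), \tag{14}$$
where $\pi$ ranges over distributions on the vertices. We use two published results.

- The chromatic number satisfies $\chi_f\le\chi\le(1+\log Q)\chi_f$ (Lovász, 1975).
- For every $\zeta>0$, approximating $\chi$ within $Q^{1-\zeta}$ is NP-hard (Zuckerman, 2007).

*Proof of Theorem 3.* Take a graph with $Q\ge48$ vertices and at least one edge. For each vertex $v$, create a target $A_v$ and two guards $H_v,H'_v$. Place $Q$ new elements in $A_v\cap H_v$ and another $Q$ in $A_v\cap H'_v$. For each ordered adjacent pair $(v,w)$, place one new element in $A_v\cap H_w$.

This is a core system. Every element lies in two sets, every set has size at most $3Q$, and every target has level $Q$. Adjacent targets conflict. The union of the targets in a nonempty independent set has load $Q$.

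Apply Lemma 3 with $\alpha=1/4$, $n=48Q$, $T=0$, and $u=3$. This takes polynomial time and gives $M=2Q$, $G=3Q$, equal group sizes, and overlap two. By (12), $W_{f'_v}=\max_{w\ne v}W_{f_w}$ under every completion. An optimal selector may therefore be supported on $f_1,\dots,f_Q$.

By Lemma 3, the vertices $v$ for which $f_v$ has positive regret always form an independent set, and their regrets are at most $\rho_D$. Conversely, let $I$ be a nonempty independent set and take $X=\bigcup_{v\in I}\widehat A_v$. Then $s_v=0$ on $I$, and $s_v\ge\alpha n$ elsewhere. Some vertex lies outside $I$. By (12), $f_v$ has regret exactly $\rho_D$ for $v\in I$ and zero otherwise.

Equation (14) now gives
$$\delta_R(0)=\frac1{\chi_f},\qquad\rho_R=\frac{\rho_D}{\chi_f},\qquad\rho_D=\frac1{144Q}.$$
Approximating either of the first two quantities within $(2Q)^{1-\zeta}$ would approximate $\chi$ within $(2Q)^{1-\zeta}(1+\log Q)$. For large $Q$ this is at most $Q^{1-\zeta/2}$, which is NP-hard. □
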